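\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{R}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Sharp partial regularity of semiconvex supersolutions]{Sharp Partial Regularity of Semiconvex Viscosity Supersolutions to Degenerate HJB Equations, with Applications to Stochastic Control}
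\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study viscosity supersolutions of possibly degenerate elliptic Hamilton--Jacobi--Bellman equations that are semiconvex with an arbitrary modulus. Suppose that, for each control, the coefficients are locally bounded and the diffusion coefficient is continuous. We prove that such a supersolution is differentiable in the directions of the noise, and we estimate both the oscillation of this derivative and the first-order Taylor remainder. The bounds are explicit in the modulus of semiconvexity and the modulus of continuity of the diffusion coefficient. They are optimal for every pair of moduli, already for linear equations in the plane. For instance, ordinary semiconvexity and a $1/2$-H\"older diffusion coefficient give a quadratic remainder along the noise, with no condition on the rank, and the exponent $1/2$ cannot be lowered. For value functions meeting these hypotheses with power moduli, we deduce H\"older bounds for feedback maps under strongly convex control costs, and rates in the smooth-fit principle.
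\end{abstract}

\maketitle

\section{Introduction}

Fix a nonempty set of controls $A$, an open set $\mathcal O\subseteq\R^n$, and coefficients $\sigma,\beta,g,\rho$ on $\mathcal O\times A$ with values in $\R^{n\times m}$, $\R^n$, $\R$, $\R$, respectively. This note concerns the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
\mathcal H(x,v(x),Dv(x),D^2v(x))=0,\qquad x\in\mathcal O,
\end{equation}
whose Hamiltonian is
\[
\mathcal H(x,t,p,P)\coloneqq\sup_{a\in A}\Big\{g(x,a)+\langle\beta(x,a),p\rangle+\tfrac12\Tr\big(\sigma(x,a)\sigma^*(x,a)P\big)-\rho(x,a)t\Big\}.
\]
Let $R(x)$ be the span of the ranges of the matrices $\sigma(x,a)$, $a\in A$. Federico, Ferrari and Rosestolato \cite[Thm.~2.3]{FFR} proved that a viscosity supersolution which is locally semiconvex with a \emph{linear} modulus is differentiable along $R(x)$. They also proved that its derivative along a continuously varying subspace of $R(x)$ is continuous. Their theorem is qualitative.

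Theorem \ref{thm:main} below allows an \emph{arbitrary} modulus of semiconvexity and gives the \emph{optimal rates}. To describe it for power moduli, let $v$ be a supersolution that is locally semiconvex with modulus $s^\theta$. Suppose that, for some control $a$, the coefficients are locally bounded and $\sigma=\sigma(\cdot,a)$ is locally $\alpha$-H\"older, where $\alpha,\theta\in(0,1]$. Set
\begin{equation}\label{eq:gamma}
\gamma\coloneqq
\begin{dcases}
\theta&\text{if }\theta\le\alpha,\\
\frac{\alpha}{1+\alpha-\theta}&\text{if }\alpha\le\theta\le2\alpha,\\
\frac{\alpha}{1-\alpha}&\text{if }2\alpha\le\theta,
\end{dcases}
\qquad\qquad \mu\coloneqq\frac{\gamma}{1+\gamma}.
\end{equation}
Then the derivative $D^\sigma v$ of $v$ along the columns of $\sigma$ exists everywhere and is locally $\mu$-H\"older in all the variables. Moreover, for small $\zeta$ and locally uniformly in $x$,
\begin{equation}\label{eq:intro}
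\big|v(x+\sigma(x)\zeta)-v(x)-\langle D^\sigma v(x),\zeta\rangle\big|\le C|\zeta|^{1+\gamma}.
\end{equation}
The rank of $\sigma$ may vary. When $n\ge2$, neither $\mu$ nor $\gamma$ can be increased in this class of equations, for any $\alpha$ and $\theta$ (Proposition \ref{prop:sharp}).

For the linear modulus used in \cite{FFR} we get $\mu=\min\{\alpha,\frac12\}$, and $\gamma=1$ exactly when $\alpha\ge\frac12$. This is more than the integral curves of $\sigma$ suggest: in time $t$ such a curve may leave its tangent by $t^{1+\alpha}$, and $v$ is only Lipschitz in the transversal directions. For continuous $\sigma(\cdot,a)$ and locally bounded lower-order coefficients, both assertions of \cite[Thm.~2.3]{FFR} extend to every modulus of semiconvexity (Corollary \ref{cor:R}). No condition on the coefficients is needed in \cite{FFR}. Remark \ref{rem:needed} explains why some condition is unavoidable here.

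The nondegenerate case is well understood. Imbert \cite{Imbert}, building on \cite{ALL}, proved $C^{1,1}$ estimates for convex solutions. Braga and Moreira \cite{BM} and Braga, Figalli and Moreira \cite{BFM} obtained optimal regularity for supersolutions of uniformly elliptic equations that are semiconvex with a general modulus. They also allow unbounded data, which we do not treat. See \cite{CQ} for recent results on concave value functions in uniformly elliptic singular control. For degenerate control problems with smooth coefficients, bounds on generalized second derivatives in the nondegenerate directions go back to Krylov \cite[Ch.~4]{Krylov} and Lions \cite{Lions}. Partial regularity of solutions along a fixed subspace has been proved in Hilbert spaces in \cite{RS,dFFS}. As far as we know, the optimal estimates along non-Lipschitz directions, including the threshold $\frac12$ and the three regimes in \eqref{eq:gamma}, are new.

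The result of \cite{FFR} says that the subdifferential of $v$ has width zero in the directions of the noise. Our proof estimates the width of an approximate subdifferential. We pass to a convex envelope and transfer the differential inequality to it by a known argument (see \cite{ALL} and \cite[Ch.~3]{CC}). We then read the inequality in the coordinates of Minty \cite{Minty} and Moreau \cite{Moreau} and integrate it along a path of proximal points. John's theorem \cite{John}, a familiar tool for the sublevel sets of convex functions, shows that the error along this path concentrates at no more than $n$ scales. This avoids logarithmic losses and Dini conditions. The choice of path was suggested by the bound of Manselli and Pucci \cite{MP} on the length of steepest descent curves.

Section \ref{sec:main} contains the main theorem, its proof and the examples showing optimality. Section \ref{sec:drift} applies it to feedback maps in drift control, and Section \ref{sec:stop} to smooth fit in optimal stopping and impulse control.

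\subsection*{Notation}
We use $|\cdot|$ for Euclidean and Frobenius norms, $\overline B_r(x)$ for closed balls, and $\range(M)$ for the range of a matrix $M$. If $S\subseteq\R^n$ is a subspace, $P_S$ is the orthogonal projection onto it, and $D_Sv(x)\in S$ is the gradient at $x$ of the restriction of $v$ to $x+S$, when it exists. The Fr\'echet subdifferential is $D^-v(x)$. For a convex function $w$ we write it as $\partial w$, and $w^*$ is the Legendre transform. Finally, $(p,P)\in J^{2,-}v(x)$ means that $P$ is symmetric and
\[
v(x+\xi)\ge v(x)+\langle p,\xi\rangle+\tfrac12\langle P\xi,\xi\rangle+o(|\xi|^2)\qquad\text{as }\xi\to0.
\]

\section{Sharp partial regularity of semiconvex viscosity supersolutions}\label{sec:main}

By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Then $\omega(s)/s$ is nonincreasing, so
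\begin{equation}\label{eq:modulus}
\omega(\ell)\min\{1,s/\ell\}\le\omega(s)\le\omega(\ell)\max\{1,s/\ell\},\qquad s\ge0,\ \ell>0.
\end{equation}
Concavity and normalization cost nothing locally: on a bounded interval, every modulus of continuity is dominated by a multiple of such a function.

\begin{definition}[Semiconvexity]
Let $\eta$ be a modulus and $\Lambda>0$. A function $v$ on an open convex set $\mathcal D$ is \emph{$\Lambda\eta$-semiconvex} if
\[
v(\lambda x+(1-\lambda)y)\le\lambda v(x)+(1-\lambda)v(y)+\Lambda\lambda(1-\lambda)|x-y|\,\eta(|x-y|)
\]
for all $x,y\in\mathcal D$ and $\lambda\in[0,1]$. A function on $\mathcal O$ is \emph{locally semiconvex with modulus $\eta$} if this holds, with some $\Lambda$, on a ball around each point.
\end{definition}

A $\Lambda\eta$-semiconvex function is locally Lipschitz, $D^-v(x)$ is nonempty for every $x\in\mathcal D$, and $p\in D^-v(x)$ if and only if
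\begin{equation}\label{eq:subgrad}
v(y)\ge v(x)+\langle p,y-x\rangle-\Lambda|y-x|\,\eta(|y-x|)\qquad\forall y\in\mathcal D;
\end{equation}
see \cite[Thm.~2.1.7, Props.~3.3.1 and 3.3.4]{CS}.

\begin{definition}[Viscosity supersolution]
A lower semicontinuous function $v$ is a \emph{viscosity supersolution} of \eqref{eq:HJB} in an open set if $\mathcal H(x,v(x),p,P)\le0$ for all $x$ in that set and all $(p,P)\in J^{2,-}v(x)$.
\end{definition}

This is equivalent to the definition through $C^2$ test functions \cite[Sec.~2]{CIL}. We shall differentiate along the columns of a matrix field $\Sigma$ dominated by the noise. The main examples are $\Sigma=\sigma(\cdot,a)$ and $\Sigma(x)=P_{S(x)}$ with $S(x)\subseteq R(x)$.

\begin{assumption}\label{ass}
The set $\mathcal D\subseteq\mathcal O$ is open and convex, $\eta$ and $\omega$ are moduli, $\Lambda\ge1$, and the maps $v\colon\mathcal D\to\R$ and $\Sigma\colon\mathcal D\to\R^{n\times d}$ satisfy the following.
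\begin{enumerate}[(a)]
\item The function $v$ is a $\Lambda\eta$-semiconvex viscosity supersolution of \eqref{eq:HJB} in $\mathcal D$. It is $\Lambda$-Lipschitz and $|v|\le\Lambda$.
\item For all $x,y\in\mathcal D$, $|\Sigma(x)|\le\Lambda$ and $|\Sigma(x)-\Sigma(y)|\le\Lambda\omega(|x-y|)$.
\item For each $x\in\mathcal D$, the set $A_x\coloneqq\{a\in A:(|g|+|\beta|+|\sigma|+|\rho|)(x,a)\le\Lambda\}$ is nonempty, and
\[
|\Sigma^*(x)p|\le\Lambda\sup_{a\in A_x}|\sigma^*(x,a)p|\qquad\forall p\in\R^n.
\]
\end{enumerate}
\end{assumption}

Only $\Sigma$ has to be continuous; the coefficients themselves need not be.

For $r\in(0,1]$, let $\ell_r$ be the solution of $\ell_r\eta(\ell_r)=r$, so that $r\le\ell_r\le\sqrt r$. The rate in our estimates is
\begin{equation}\label{eq:Omega}
\Omega(r)\coloneqq\min_{r\le\ell\le\ell_r}\big\{\omega(\ell)+F_r(\ell)\big\},\qquad\text{where}\quad F_r(\ell)\coloneqq\sqrt{\frac{r\,\eta(\ell)}{\ell}}.
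\end{equation}
The function $F_r$ is nonincreasing, $F_r(\ell_r)=r/\ell_r$, and $\eta\le F_r\le1$ on $[r,\ell_r]$. Hence
\begin{equation}\label{eq:Omegabounds}
\sqrt r\le r/\ell_r\le\Omega(r),\qquad\omega(r)\le\Omega(r)\le\omega(r)+\sqrt{\eta(r)}.
\end{equation}
In particular, $\Omega(r)\to0$ as $r\to0$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item For every $x\in\mathcal D$, the set $\Sigma^*(x)D^-v(x)$ consists of one vector, denoted by $D^\Sigma v(x)$. The function $v$ is differentiable at $x$ along $S=\range(\Sigma(x))$, and $D_Sv(x)=P_Sp$ for all $p\in D^-v(x)$.
\item For every $\delta\in(0,1]$ there is a constant $C$, depending only on $n,\Lambda,\delta$, with the following property. If $\overline B_{2\delta}(x)\subset\mathcal D$ and $0<r\le\delta^2$, then
\begin{align}
|D^\Sigma v(y)-D^\Sigma v(x)|&\le C\,\Omega(r)&&\text{for }|y-x|\le r,\label{eq:grad}\\
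\big|v(x+\Sigma(x)\zeta)-v(x)-\langle D^\Sigma v(x),\zeta\rangle\big|&\le C\,r&&\text{for }|\zeta|\le\frac{r}{C\,\Omega(r)}.\label{eq:taylor}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x,\delta,r$ as in (ii) and translate so that $x=0$. The letter $C$ stands for constants depending only on $n,\Lambda,\delta$. Fix a unit vector $\zeta_0\in\R^d$ and put
\[
e(y)\coloneqq\Sigma(y)\zeta_0,\qquad e_0\coloneqq e(0).
\]
Let $\ell$ attain the minimum in \eqref{eq:Omega}. Then $r\le\ell\le\delta$ and $\ell\eta(\ell)\le r$. Define
\[
c\coloneqq4\Lambda\frac{\eta(\ell)}{\ell}\ge4,\qquad h\coloneqq5\Lambda r,\qquad B\coloneqq\overline B_{2\delta}(0),\qquad f(y)\coloneqq v(y)+\frac c2|y|^2\quad(y\in B).
\]
The quantity $\Lambda s\eta(s)$ is at most $\Lambda r$ for $s\le\ell$, and at most $cs^2/4$ for $s\ge\ell$. Therefore \eqref{eq:subgrad} gives
\begin{equation}\label{eq:almost}
f(y')\ge f(y)+\langle p+cy,y'-y\rangle-\Lambda r\qquad\forall y,y'\in B,\ p\in D^-v(y).
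\end{equation}
For the same reason, if $y,y'\in B$ and $s=|y-y'|\ge\ell$, semiconvexity gives
\begin{equation}\label{eq:mid}
f\Big(\frac{y+y'}2\Big)-\frac{f(y)+f(y')}2\le\frac14\Big(\Lambda s\eta(s)-\frac c2s^2\Big)<0.
\end{equation}

Let $u$ be the convex envelope of $f$ on $B$, extended by $+\infty$ outside $B$. Since $f$ is continuous and $B$ is compact, $u$ is lower semicontinuous \cite[Sec.~17]{Rock}, so $u^{**}=u$. Set
\begin{equation}\label{eq:w}
w(q)\coloneqq u^*(q)+u(0)=\max_{y\in B}\{\langle q,y\rangle-f(y)\}+u(0),\qquad Z\coloneqq\{w\le h\}.
\end{equation}
The function $w$ is finite, convex and coercive, and $\min w=u(0)-u^{**}(0)=0$. Fix a minimizer $q_*$. The set $Z$ is the $h$-subdifferential of $u$ at $0$. We bound its width in the direction $e_0$ through four claims.

\medskip
\noindent\textsc{Claim I.} \emph{We have $f-\Lambda r\le u\le f$ on $B$. Moreover, if $|y|\le\delta$ and $(q,P)\in J^{2,-}u(y)$ with $P\ge0$, then there is $y'\in B$ such that}
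\[
|y'-y|\le\ell,\qquad\langle Pe(y'),e(y')\rangle\le C\eta(\ell)/\ell.
\]

Let $y\in B$. By Carath\'eodory's theorem and compactness, there are at most $n+1$ points $y_i\in B$ and weights $\lambda_i>0$ with
\[
\sum_i\lambda_i=1,\qquad y=\sum_i\lambda_iy_i,\qquad u(y)=\sum_i\lambda_if(y_i).
\]
Averaging \eqref{eq:almost} over $y'=y_i$ gives $u(y)\ge f(y)-\Lambda r$, and $u\le f$ by definition. If two of the points were at distance at least $\ell$, we could move equal small weights from them to their midpoint. By \eqref{eq:mid}, this would give a convex combination with barycenter $y$ and value below $u(y)$. Hence $|y_i-y_j|<\ell$ for all $i,j$, and so $|y_i-y|<\ell$.

Now let $|y|\le\delta$ and $(q,P)$ be as in the claim. Label the points so that $\lambda_1\ge1/(n+1)$, and put $y'\coloneqq y_1$. This point lies in the interior of $B$. For small $\xi$,
\[
\lambda_1\big(f(y'+\xi)-f(y')\big)\ge u(y+\lambda_1\xi)-u(y)\ge\lambda_1\langle q,\xi\rangle+\tfrac12\lambda_1^2\langle P\xi,\xi\rangle+o(|\xi|^2).
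\]
Thus $(q-cy',\lambda_1P-cI)\in J^{2,-}v(y')$. In particular $|q-cy'|\le\Lambda$. For every $a\in A_{y'}$, the supersolution property yields
\[
\lambda_1\Tr\big(\sigma^*(y',a)P\sigma(y',a)\big)\le c\Lambda^2+2\Lambda^2\le2c\Lambda^2.
\]
Write $P=\sum_{j=1}^np_jp_j^*$ with $p_j\in\R^n$. Then $|\sigma^*(y',a)p_j|^2\le2(n+1)c\Lambda^2$ for all $j$ and all $a\in A_{y'}$. By Assumption \ref{ass}(c),
\[
\langle Pe(y'),e(y')\rangle\le\sum_{j=1}^n|\Sigma^*(y')p_j|^2\le2n(n+1)\Lambda^4c,
\]
which proves \textsc{Claim I}.

\medskip
For $\tau>0$ and $z\in\R^n$, let $\pi_\tau(z)$ be the unique minimizer in
\[
M_\tau(z)\coloneqq\min_{q\in\R^n}\Big\{w(q)+\frac{|z-q|^2}{2\tau}\Big\}.
\]
We use the following standard facts (see \cite{Moreau} and \cite[Secs.~16 and 31]{Rock}). The maps $\pi_\tau$ and $z\mapsto z-\pi_\tau(z)$ are $1$-Lipschitz, and
\begin{equation}\label{eq:prox}
q=\pi_\tau(z)\iff (z-q)/\tau\in\partial w(q).
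\end{equation}
The function $M_\tau$ is convex and $C^1$, with
\[
DM_\tau(z)=\frac{z-\pi_\tau(z)}{\tau},\qquad M_\tau^*=u-u(0)+\frac\tau2|\cdot|^2.
\]

\medskip
\noindent\textsc{Claim II.} \emph{For all $\tau>0$ and $z,z'\in\R^n$, with $s\coloneqq\sqrt{h\tau}$,}
\begin{equation}\label{eq:twopoint}
|\langle e_0,\pi_\tau(z')-\pi_\tau(z)\rangle|\le C\,\Omega(r)\,|z'-z|\Big(1+\frac1s+\frac{|z-\pi_\tau(z)|+|z'-z|}{s^2}\Big).
\end{equation}

For almost every $z$, the matrix $T\coloneqq D\pi_\tau(z)$ exists, is symmetric and satisfies $0\le T\le I$, and $M_\tau$ has a second-order expansion at $z$ with Hessian $(I-T)/\tau$. Fix such a point and let $y\coloneqq DM_\tau(z)$. We first show that
\begin{equation}\label{eq:T}
|Te_0|\le C\,\Omega(r)\Big(1+\frac1s+\frac{|y|}h\Big).
\end{equation}
If $|y|>\delta$, this follows from $|Te_0|\le\Lambda\le\Lambda|y|/\delta$ and $\Omega(r)\ge r$.

Let $|y|\le\delta$. For small $\xi$, put $\xi'\coloneqq\tau(I+T)\xi$. Since $M_\tau^*(y)=\langle z,y\rangle-M_\tau(z)$, we have
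\begin{align*}
M_\tau^*(y+\xi)&\ge\langle z+\xi',y+\xi\rangle-M_\tau(z+\xi')\\
&=M_\tau^*(y)+\langle z,\xi\rangle+\langle\xi',\xi\rangle-\frac1{2\tau}\langle(I-T)\xi',\xi'\rangle+o(|\xi|^2)\\
&\ge M_\tau^*(y)+\langle z,\xi\rangle+\frac\tau2\langle(I+T)\xi,\xi\rangle+o(|\xi|^2).
\end{align*}
The last step uses $(I-T)(I+T)^2\le I+T$. Subtracting $\frac\tau2|y+\xi|^2$, we find that $(z-\tau y,\tau T)\in J^{2,-}u(y)$. Let $y'$ be given by \textsc{Claim I}. As $T^2\le T$,
\[
|Te(y')|\le C\sqrt{\frac{\eta(\ell)}{\ell\tau}}\le\frac{CF_r(\ell)}s.
\]
On the other hand, by \eqref{eq:modulus} and $\ell\ge r$,
\[
|T(e_0-e(y'))|\le\Lambda\omega(|y|+\ell)\le\Lambda\omega(\ell)(1+|y|/r).
\]
Adding these two bounds gives \eqref{eq:T}.

Now $Te_0$ is the gradient of the Lipschitz function $\langle e_0,\pi_\tau(\cdot)\rangle$, and $|y|/h=|z-\pi_\tau(z)|/s^2$. Thus \eqref{eq:T} bounds this gradient almost everywhere by a continuous function of $z$. By mollification, the bound can be integrated along every segment. Since $z\mapsto z-\pi_\tau(z)$ is $1$-Lipschitz, we obtain \eqref{eq:twopoint}.

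\medskip
\noindent\textsc{Claim III.} \emph{We have $Z\subseteq\overline B_{9\Lambda}(0)$. If $|y|\le r$ and $p\in D^-v(y)$, then $p+cy\in Z$.}

\smallskip
Note that $cr\le4\Lambda\eta(\ell)\le4\Lambda$. For $q\in Z\setminus\{0\}$, take $y=rq/|q|$ in \eqref{eq:w}. By \textsc{Claim I},
\[
5\Lambda r\ge r|q|-f(y)+f(0)-\Lambda r\ge r|q|-4\Lambda r,
\]
which is the first assertion. For the second, \eqref{eq:almost} and $u(0)\le v(0)$ give
\[
w(p+cy)\le\langle p,y\rangle+\frac c2|y|^2-v(y)+v(0)+\Lambda r\le5\Lambda r.
\]

\medskip
\noindent\textsc{Claim IV.} \emph{There is $C_0=C_0(n,\Lambda,\delta)>0$ such that $|\langle e_0,q-q'\rangle|\le C_0\Omega(r)$ for all $q,q'\in Z$.}

\smallskip
The set $Z$ is compact and convex, and it contains a neighbourhood of $q_*$. By John's theorem, there are a point $\bar z$ and a nondegenerate closed ellipsoid $E$ centered at $0$ with
\begin{equation}\label{eq:John}
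\bar z+2E\subseteq Z\subseteq\bar z+2nE.
\end{equation}
Let $\kappa_1\nu_1,\dots,\kappa_n\nu_n$ be the semi-axes of $E$, with $\kappa_i>0$ and $(\nu_i)$ orthonormal. Fix $z\in\bar z+E$. Then $z+E\subseteq Z\subseteq z+NE$, where $N\coloneqq2n+1$. For $k=0,1,2,\dots$, set
\[
s_k\coloneqq2^{-k},\qquad\tau_k\coloneqq\frac{s_k^2}h,\qquad z_k\coloneqq\pi_{\tau_k}(z),\qquad\eps_k\coloneqq\frac{|z-z_k|}{s_k}.
\]

We bound each coordinate of $z-z_k$ in two ways. First, $w(z_k)\le w(z)\le h$, so $z_k\in Z$ and
\[
|\langle z-z_k,\nu_i\rangle|\le N\kappa_i.
\]
Second, \eqref{eq:prox} and $w\ge0$ give
\[
h\ge w(z\pm\kappa_i\nu_i)\ge w(z_k)+\frac1{\tau_k}\langle z-z_k,z-z_k\pm\kappa_i\nu_i\rangle\ge\pm\frac{\kappa_i}{\tau_k}\langle z-z_k,\nu_i\rangle,
\]
that is, $|\langle z-z_k,\nu_i\rangle|\le s_k^2/\kappa_i$. Consequently,
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\eps_k\le\sum_{i=1}^n\sum_{k\ge0}\min\Big\{\frac{N\kappa_i}{s_k},\frac{s_k}{\kappa_i}\Big\}\le4n\sqrt N.
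\end{equation}
Indeed, splitting the inner sum according to whether $s_k\le\sqrt N\kappa_i$ gives two geometric sums, each at most $2\sqrt N$. In particular, $\eps_k\le C$ and $z_k\to z$.

Since $\tau_{k+1}=\tau_k/4$, \eqref{eq:prox} shows that $z_k=\pi_{\tau_{k+1}}(z')$ for $z'=z_k+\frac14(z-z_k)$. Here $|z'-z|\le\eps_ks_k$. Applying \eqref{eq:twopoint} with $\tau=\tau_{k+1}$, we get
\[
|\langle e_0,z_k-z_{k+1}\rangle|\le C\,\Omega(r)\,\eps_k\,(s_k+2+2\eps_{k+1}+4\eps_k)\le C\,\Omega(r)\,\eps_k.
\]
By \eqref{eq:sum}, it follows that $|\langle e_0,z_0-z\rangle|\le C\Omega(r)$.

Next, $\pi_{\tau_0}(q_*)=q_*$, and $|z-q_*|\le18\Lambda$ by \textsc{Claim III}. Applying \eqref{eq:twopoint} to the pair $(q_*,z)$, with $\tau=\tau_0$ and $s=1$, gives $|\langle e_0,z_0-q_*\rangle|\le C\Omega(r)$. We have proved that
\[
|\langle e_0,z-q_*\rangle|\le C\,\Omega(r)\qquad\forall z\in\bar z+E.
\]
By \eqref{eq:John}, the oscillation of a linear function on $Z$ is at most $2n$ times its oscillation on $\bar z+E$. This proves \textsc{Claim IV}.

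\medskip
\noindent\emph{Proof of (i).}
Let $|y|\le r$, $p\in D^-v(0)$ and $p'\in D^-v(y)$. By \textsc{Claims III} and IV,
\[
|\langle e_0,p'-p\rangle|\le C_0\Omega(r)+\Lambda cr\le C_0\Omega(r)+4\Lambda^2\eta(\ell).
\]
Since $\eta(\ell)\le F_r(\ell)\le\Omega(r)$ and $\zeta_0$ is arbitrary,
\begin{equation}\label{eq:frozen}
|\Sigma^*(0)(p'-p)|\le C\,\Omega(r).
\end{equation}
Taking $y=0$ and letting $r\to0$, we see that $\Sigma^*(0)D^-v(0)$ is a singleton.

Each $y\in S=\range(\Sigma(0))$ can be written as $y=\Sigma(0)\zeta$ with $|\zeta|\le C'|y|$, where $C'$ depends only on $\Sigma(0)$. Using \eqref{eq:subgrad} at $0$ and at $y$, and \eqref{eq:frozen} with $r=|y|$, we obtain for small $y\in S\setminus\{0\}$
\[
|v(y)-v(0)-\langle p,y\rangle|\le|\langle p'-p,y\rangle|+\Lambda|y|\eta(|y|)\le|y|\big(CC'\Omega(|y|)+\Lambda\eta(|y|)\big).
\]
Hence $D_Sv(0)=P_Sp$. Every point of $\mathcal D$ is covered by this argument for $\delta$ small enough, so (i) holds.

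\medskip
\noindent\emph{Proof of (ii).}
Estimate \eqref{eq:grad} follows from \eqref{eq:frozen} and
\[
|(\Sigma^*(y)-\Sigma^*(0))p'|\le\Lambda^2\omega(r)\le\Lambda^2\Omega(r).
\]
To prove \eqref{eq:taylor}, let $p\in D^-v(0)$, so that $p\in Z$. For any $q\in\R^n$, convexity of $w$ shows that $q_*+\frac{h}{h+w(q)}(q-q_*)\in Z$. By \textsc{Claim IV},
\[
\langle e_0,q-p\rangle=\langle e_0,q-q_*\rangle+\langle e_0,q_*-p\rangle\le C_0\Omega(r)\Big(2+\frac{w(q)}h\Big).
\]
Let $0\le t\le r/(\max\{C_0,\Lambda\}\Omega(r))$. Then $t\langle e_0,q-p\rangle-w(q)\le2h$ for all $q$, and therefore
\[
u(te_0)=u(0)+\sup_{q}\{t\langle e_0,q\rangle-w(q)\}\le v(0)+t\langle e_0,p\rangle+2h.
\]
By \eqref{eq:Omegabounds}, $|te_0|\le\ell_r\le\delta$. Using $v\le f\le u+\Lambda r$ for the upper bound and \eqref{eq:subgrad} for the lower bound, we conclude that
\[
-\Lambda r=-\Lambda\ell_r\eta(\ell_r)\le v(te_0)-v(0)-t\langle e_0,p\rangle\le11\Lambda r.
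\]
This is \eqref{eq:taylor} for $\zeta=t\zeta_0$.
\end{proof}

We record two consequences. The first contains the estimates announced in the introduction.

\begin{corollary}\label{cor:holder}
Let Assumption \ref{ass} hold with $\omega(s)=s^\alpha$ and $\eta(s)=s^\theta$, where $\alpha,\theta\in(0,1]$, and let $\gamma,\mu$ be given by \eqref{eq:gamma}. For $\delta\in(0,1]$ there is $C=C(n,\Lambda,\delta)$ such that, if $\overline B_{2\delta}(x)\subset\mathcal D$, $|y-x|\le\delta^2$ and $|\zeta|\le1/C$, then
\begin{align*}
|D^\Sigma v(y)-D^\Sigma v(x)|&\le C|y-x|^\mu,\\
|v(x+\Sigma(x)\zeta)-v(x)-\langle D^\Sigma v(x),\zeta\rangle|&\le C|\zeta|^{1+\gamma}.
\end{align*}
\end{corollary}

\begin{proof}
In \eqref{eq:Omega}, the term $\ell^\alpha$ is increasing and the term $\sqrt{r\ell^{\theta-1}}$ is nonincreasing. They agree at $\ell=r^{1/(1+2\alpha-\theta)}$. On $[r,\ell_r]=[r,r^{1/(1+\theta)}]$, their maximum is smallest at this point if $\alpha\le\theta\le2\alpha$, at $\ell_r$ if $\theta\le\alpha$, and at $r$ if $2\alpha\le\theta$. In each case the smallest value is $r^\mu$. Hence
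\begin{equation}\label{eq:power}
r^\mu\le\Omega(r)\le2r^\mu.
\end{equation}
Now use \eqref{eq:grad} with $r=|y-x|$, and \eqref{eq:taylor} with $r=(2C|\zeta|)^{1+\gamma}$, where $C$ is the constant of Theorem \ref{thm:main}. The latter choice is admissible for small $\zeta$ because $(1-\mu)(1+\gamma)=1$.
\end{proof}

The second consequence is phrased in terms of subspaces, as in \cite{FFR}.

\begin{corollary}\label{cor:R}
Suppose that, for each $a\in A$, the map $\sigma(\cdot,a)$ is continuous and $g(\cdot,a)$, $\beta(\cdot,a)$, $\rho(\cdot,a)$ are locally bounded. Let $v$ be a viscosity supersolution of \eqref{eq:HJB} that is locally semiconvex with some modulus $\eta$.
\begin{enumerate}[(i)]
\item At every $x\in\mathcal O$, $v$ is differentiable along $R(x)$, and $D_{R(x)}v(x)=P_{R(x)}p$ for all $p\in D^-v(x)$.
\item If $S(x)\subseteq R(x)$ are subspaces and $x\mapsto P_{S(x)}$ is continuous on an open set, then $x\mapsto D_{S(x)}v(x)$ is continuous there.
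\item Suppose that, near a point $x_0$, $\dim R(x)$ is constant, $S(x)\subseteq R(x)$, and $x\mapsto P_{S(x)}$ has a multiple of $\omega$ as modulus of continuity. Then \eqref{eq:grad} and \eqref{eq:taylor} hold near $x_0$ with $\Sigma(x)=P_{S(x)}$ and $D^\Sigma v(x)=D_{S(x)}v(x)$. One may take $S=R$ if each $\sigma(\cdot,a)$ locally has a multiple of $\omega$ as modulus of continuity.
\end{enumerate}
\end{corollary}

\begin{proof}
Given $x_0$, choose $a_1,\dots,a_k$ such that the block matrix $\Sigma_0\coloneqq(\sigma(\cdot,a_1),\dots,\sigma(\cdot,a_k))$ has range $R(x_0)$ at $x_0$. On a small ball around $x_0$, Assumption \ref{ass} holds for $\Sigma_0$ with some modulus and some $\Lambda$. Theorem \ref{thm:main}(i) gives (i).

By \eqref{eq:subgrad}, the locally bounded map $D^-v$ has a closed graph. By (i), $P_{S(x)}D^-v(x)=\{D_{S(x)}v(x)\}$. Together these give (ii).

In (iii), the rank of $\Sigma_0$ is lower semicontinuous and $\range(\Sigma_0(x))\subseteq R(x)$. So, near $x_0$, these two spaces agree and the nonzero singular values of $\Sigma_0(x)$ are at least some $\lambda>0$. Then $|P_{S(x)}p|\le\lambda^{-1}|\Sigma_0^*(x)p|$, and Assumption \ref{ass} holds for $\Sigma=P_S$ on a small ball. For the last assertion, write $P=P_{R(x)}$ and $P'=P_{R(y)}$. Each unit vector of $R(x)$ equals $\Sigma_0(x)\zeta$ with $|\zeta|\le1/\lambda$, so the operator norm of $(I-P')P$ is at most $|\Sigma_0(x)-\Sigma_0(y)|/\lambda$. By symmetry and transposition, the same is true of $P'(I-P)$. It remains to note that $P-P'=(I-P')P-P'(I-P)$.
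\end{proof}

\begin{remark}
Two other choices of $\Sigma$ are useful.
\begin{enumerate}[(i)]
\item Suppose that, for some $a$, the coefficients are locally bounded and $\sigma\sigma^*(\cdot,a)$ is locally Lipschitz. Then $\Sigma=(\sigma\sigma^*)^{1/2}$ is locally $\frac12$-H\"older \cite[Thm.~X.1.1]{Bhatia}, and $|\Sigma^*p|=|\sigma^*p|$. For $\theta=1$, Corollary \ref{cor:holder} gives a quadratic remainder, uniformly across the points where the rank changes. This covers square-root diffusion coefficients.
\item If Assumption \ref{ass} holds with $\Sigma=I$, we may take $\alpha=1$, and then $\gamma=\theta$. This is the known $C^{1,\theta}$ regularity of the uniformly elliptic case \cite{BM,BFM}, for bounded data.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:needed}
Every $C^2$ function solves $\frac12\Delta v+g=0$ for some $g$, so bounds on the coefficients must enter any estimate. For nonlinear moduli, even differentiability fails if the coefficients are unrestricted. On $\R^2$, let $g,\beta,\rho$ vanish, let $\sigma(0)=I$, and let $\sigma=0$ elsewhere. The function $v(x)=|x_1|-|x_2|^{3/2}$ is semiconvex with modulus $\sqrt s$. It is a supersolution because $J^{2,-}v(0)=\emptyset$, but it is not differentiable along $R(0)=\R^2$.
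\end{remark}

We turn to optimality. The threshold $\frac12$ is visible in a simple example. Let $0<\alpha<\frac12$, $\sigma(x)=(1,|x_2|^\alpha)^*$ and $v(x)=|x_2|$. This convex function is a supersolution of
\begin{equation}\label{eq:model}
\tfrac12\langle D^2v(x)\sigma(x),\sigma(x)\rangle=0,\qquad x\in\R^2,
\end{equation}
since it is locally affine off the $x_1$-axis and constant on that axis, to which $\sigma$ is tangent. At $x=(0,-r)$ and $\zeta=2r^{1-\alpha}$, the left side of \eqref{eq:intro} equals $2r$. This is of order $\zeta^{1/(1-\alpha)}$, and is not $O(\zeta^2)$. The next result treats all pairs of moduli.

\begin{proposition}\label{prop:sharp}
Let $\omega,\eta$ be moduli, and let $\widetilde\Omega\colon(0,1]\to(0,\infty)$ satisfy $\liminf_{r\to0}\widetilde\Omega(r)/\Omega(r)=0$. There are a vector field $\sigma=(1,b)^*$ and a supersolution $v\in C^1(\R^2)$ of \eqref{eq:model} with the following properties. Assumption \ref{ass} holds on the open unit ball with $\Sigma=\sigma$. For every $C>0$, both \eqref{eq:grad} and \eqref{eq:taylor}, with $\widetilde\Omega$ in place of $\Omega$, fail along sequences with $x\to0$ and $r\to0$.
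\end{proposition}

\begin{proof}
\emph{Step 1: one scale.} Fix a smooth convex function $\phi$ on $\R$ with $\phi(s)=|s|$ for $|s|\ge\frac14$. Fix $\psi_0\in C_c^\infty((-1,1))$ with $|\psi_0|\le\frac12$, $\psi_0(0)=0$ and $\psi_0'(0)=1$. Put $K\coloneqq\|\phi''\|_\infty\|\psi_0'\|_\infty^2+\|\psi_0''\|_\infty$. Given $r\in(0,1]$, choose $\ell\in[r,\ell_r]$ as follows.
\begin{enumerate}[(a)]
\item If $\omega(r)\ge F_r(r)$, take $\ell=r$.
\item If $\omega(r)<F_r(r)$ and $\omega(\ell_r)\ge F_r(\ell_r)$, take $\ell$ with $\omega(\ell)=F_r(\ell)$.
\item Otherwise, take $\ell=\ell_r$.
\end{enumerate}
Let $\eps\coloneqq\max\{\omega(\ell),F_r(\ell)\}$, so that $\Omega(r)/2\le\eps\le1$, and let $x^\pm\coloneqq(0,\pm r/2)$. In cases (a) and (b), where $\eps=\omega(\ell)$, set
\[
\psi\coloneqq0,\qquad b_r(x)\coloneqq\eps\Big(1-\frac4\ell\dist(x,\{x^+,x^-\})\Big)^+.
\]
In case (c), where $\eps=r/\ell=\eta(\ell)$, set $\psi(s)\coloneqq r\psi_0(s/\ell)$ and $b_r\coloneqq0$. In all cases, $|b_r(x)-b_r(y)|\le4\omega(|x-y|)$ by \eqref{eq:modulus}. Define
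\[
v_r(x)\coloneqq r\phi\Big(\frac{x_2+\psi(x_1)}r\Big)-\chi(x_1),\qquad\chi(s)\coloneqq2K\eta(\ell)\int_0^s\arctan(t/\ell)\,dt.
\]

The functions $\psi'$ and $\chi'$ are bounded by $C_1\eta(\ell)$ and have Lipschitz constant at most $C_1\eta(\ell)/\ell$, with $C_1$ independent of $r$. By \eqref{eq:modulus}, they have modulus of continuity $2C_1\eta$. Since $\phi$ is a supremum of affine functions with slopes in $[-1,1]$, the function $v_r$ is a supremum of functions whose gradients have modulus of continuity $4C_1\eta$. Hence $v_r$ is $4C_1\eta$-semiconvex. Also, $|v_r(0)|$ and $\|Dv_r\|_\infty$ are bounded independently of $r$.

For $\sigma_r\coloneqq(1,b_r)^*$ we compute
\[
\langle D^2v_r\,\sigma_r,\sigma_r\rangle=\Big[\frac1r\phi''\,(b_r+\psi')^2+\phi'\,\psi''\Big]-\chi'',
\]
where $\phi',\phi''$ are evaluated at $(x_2+\psi(x_1))/r$. The bracket vanishes for $|x_1|\ge\ell$, and it is at most $K\eta(\ell)/\ell$ everywhere. Indeed, in case (a) it is zero, because $b_r=0$ for $|x_2|\le r/4$. In case (b) we use $\eps^2/r=\eta(\ell)/\ell$, and in case (c) we use $r/\ell^2=\eta(\ell)/\ell$. Since $\chi''>0$ on $\R$ and $\chi''\ge K\eta(\ell)/\ell$ on $[-\ell,\ell]$, we get $\langle D^2v_r\,\sigma_r,\sigma_r\rangle\le0$. Moreover,
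\begin{equation}\label{eq:block}
\sigma_r(x^+)=\sigma_r(x^-),\qquad\langle\sigma_r(x^\pm),Dv_r(x^\pm)\rangle=\pm\eps.
\end{equation}
On the half-planes $\{\pm x_2\ge\ell\}$ we have $b_r=0$ and $v_r=\pm(x_2+\psi(x_1))-\chi(x_1)$. There $Dv_r$ does not depend on $x_2$, and $D^2v_r\le0$ because $|\psi''|\le\chi''$.

\smallskip
\emph{Step 2: superposition.} For $k\ge1$, choose $r_k\le16^{-k-1}$ with $\widetilde\Omega(r_k)\le4^{-k}\Omega(r_k)$. Let $v^k,b^k,x_k^\pm$ be the objects of Step 1 for $r=r_k$, translated by $(0,2^{-k})$. Since $\ell\le\sqrt{r_k}\le2^{-k-2}$, the properties listed at the end of Step 1 hold on each side of the strip $\{|x_2-2^{-k}|\le2^{-k-2}\}$. These strips are disjoint. Set
\[
b\coloneqq\sup_kb^k,\qquad\sigma\coloneqq(1,b)^*,\qquad v\coloneqq\sum_{k\ge1}2^{-k}v^k.
\]
Then $0\le b\le1$, and $b$ has modulus of continuity $4\omega$. The series converges in $C^1_{\rm loc}$, and $v$ is Lipschitz and $4C_1\eta$-semiconvex. Each $v^k$ is a classical supersolution of \eqref{eq:model}: in its own strip $b=b^k$, and outside that strip $D^2v^k\le0$. By linearity and stability under locally uniform limits \cite[Sec.~6]{CIL}, $v$ is a viscosity supersolution. So Assumption \ref{ass} holds on the unit ball for some $\Lambda$.

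For $j\ne k$ we have $Dv^j(x_k^+)=Dv^j(x_k^-)$. Hence \eqref{eq:block} gives
\begin{equation}\label{eq:jump}
D^\sigma v(x_k^+)-D^\sigma v(x_k^-)\ge2^{-k}\Omega(r_k)\ge2^k\widetilde\Omega(r_k).
\end{equation}
As $|x_k^+-x_k^-|=r_k$, estimate \eqref{eq:grad} fails for $\widetilde\Omega$.

Finally, let $\zeta_k\coloneqq3^kr_k/\Omega(r_k)$. Then $\zeta_k\le3^k\sqrt{r_k}\to0$ and, for any given $C$, $\zeta_k\le r_k/(C\widetilde\Omega(r_k))$ when $k$ is large. Suppose that \eqref{eq:taylor} holds for $\widetilde\Omega$ at both points $x_k^\pm$, with $r=r_k$ and $\zeta=\zeta_k$. Subtract the two expansions. Since $\sigma(x_k^+)=\sigma(x_k^-)$ and $v$ is $\Lambda$-Lipschitz,
\[
\zeta_k\big(D^\sigma v(x_k^+)-D^\sigma v(x_k^-)\big)\le2(C+\Lambda)r_k.
\]
By \eqref{eq:jump}, the left side is at least $(3/2)^kr_k$. This is impossible for large $k$.
\end{proof}

Adding dummy variables gives the same example in every dimension $n\ge2$. In the power case, take $\widetilde\Omega(r)=r^\mu/(1+|\log r|)$ and recall \eqref{eq:power}. The resulting $v$ shows that neither $\mu$ nor $\gamma$ can be increased in Corollary \ref{cor:holder}.

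\section{Applications to feedback maps in drift-control problems}\label{sec:drift}

In this section and the next, $W$ is an $m$-dimensional Brownian motion and $\sigma\colon\R^n\to\R^{n\times m}$ is locally $\alpha$-H\"older. The other coefficients are locally bounded in the state variable. We \emph{assume} that the value function $V$ is finite, locally semiconvex with modulus $s^\theta$, and a viscosity supersolution of the stated equation. Conditions leading to these properties for $\theta=1$ are discussed in \cite[Secs.~3 and 4]{FFR}. As before, $\alpha,\theta\in(0,1]$ and $\gamma,\mu$ are given by \eqref{eq:gamma}. These exponents satisfy
\[
\mu\le\min\{\alpha,\theta\}\le\gamma\le\theta.
\]

Let $A\subseteq\R^m$ be closed and convex. Let $k\colon A\to\R$ be continuous, with $k-\frac\lambda2|\cdot|^2$ convex for some $\lambda>0$. Consider a state that is steered in the directions of the noise,
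\[
dX_t=\big(\beta_0(X_t)+\sigma(X_t)a_t\big)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
and the value function
\[
V(x)\coloneqq\sup_{(a_t)}\E\Big[\int_0^\infty e^{-\int_0^t\rho(X_s)ds}\big(g_0(X_t)-k(a_t)\big)\,dt\Big].
\]
The equation is \eqref{eq:HJB} with $\beta(x,a)=\beta_0(x)+\sigma(x)a$ and $g(x,a)=g_0(x)-k(a)$. The candidate optimal feedback of \cite[Sec.~3.2]{FFR} takes the form
\[
G(x)\coloneqq\operatorname*{argmax}_{a\in A}\big\{\langle a,D^\sigma V(x)\rangle-k(a)\big\}.
\]

\begin{proposition}
Under these assumptions, $G$ is single-valued and locally $\mu$-H\"older. Moreover, for small $\zeta$ and locally uniformly in $x$,
\[
|G(x+\sigma(x)\zeta)-G(x)|\le C|\zeta|^{\min\{\alpha,\theta\}}.
\]
\end{proposition}

\begin{proof}
By strong convexity, $a\mapsto\langle a,z\rangle-k(a)$ has a unique maximizer, which is a $\lambda^{-1}$-Lipschitz function of $z$. It therefore suffices to prove both bounds for $D^\sigma V$. The first is Corollary \ref{cor:holder} with $\Sigma=\sigma$.

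For the second, let $y=x+\sigma(x)\zeta$, $p\in D^-V(y)$ and $|\zeta'|=|\zeta|$. By \eqref{eq:subgrad} at $y$ and two applications of Corollary \ref{cor:holder} at $x$,
\begin{align*}
\langle\sigma^*(x)p,\zeta'\rangle&\le V(x+\sigma(x)(\zeta+\zeta'))-V(x+\sigma(x)\zeta)+C|\zeta|^{1+\theta}\\
&\le\langle D^\sigma V(x),\zeta'\rangle+C|\zeta|^{1+\gamma}.
\end{align*}
Hence $|\sigma^*(x)p-D^\sigma V(x)|\le C|\zeta|^\gamma$. Since also $|D^\sigma V(y)-\sigma^*(x)p|\le C|\zeta|^\alpha$, the bound follows.
\end{proof}

\section{Applications to smooth fit in optimal stopping and impulse control}\label{sec:stop}

Let $X$ now solve $dX_t=\beta(X_t)\,dt+\sigma(X_t)\,dW_t$ with $X_0=x$, and write
\[
\mathcal Lv\coloneqq\langle\beta,Dv\rangle+\tfrac12\Tr(\sigma\sigma^*D^2v)-\rho v.
\]
The standing assumptions of Section \ref{sec:drift} remain in force.

\subsection{Optimal stopping}
The value function
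\[
V(x)\coloneqq\sup_\tau\E\Big[e^{-\int_0^\tau\rho(X_s)ds}g(X_\tau)\Big],
\]
where $\tau$ ranges over stopping times, is associated with the equation $\min\{-\mathcal Lv,v-g\}=0$. We use only that $V\ge g$ and that $V$ is a supersolution of \eqref{eq:HJB} with operator $\mathcal L$.

\begin{proposition}
Assume in addition that $g\in C^{1,\gamma}_{\rm loc}(\R^n)$, and let $\mathcal K$ be a compact subset of the stopping region $\{V=g\}$. There is $C>0$ such that, for $x\in\mathcal K$, $|\zeta|\le1/C$ and $|y-x|\le1/C$,
\[
0\le(V-g)(x+\sigma(x)\zeta)\le C|\zeta|^{1+\gamma},\qquad|D^\sigma V(y)-\sigma^*(y)Dg(y)|\le C|y-x|^\mu.
\]
\end{proposition}

\begin{proof}
The function $g$ touches $V$ from below at $x$, so $Dg(x)\in D^-V(x)$. By Theorem \ref{thm:main}(i), $D^\sigma V(x)=\sigma^*(x)Dg(x)$. The first estimate follows by subtracting the Taylor expansion of $g$ from the expansion in Corollary \ref{cor:holder}. The second holds because $D^\sigma V$ and $\sigma^*Dg$ are locally $\mu$-H\"older and agree at $x$.
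\end{proof}

In particular, if $\theta=1$, $\alpha\ge\frac12$ and $g\in C^{1,1}_{\rm loc}$, then $V$ detaches from the obstacle at most quadratically along the noise.

\begin{remark}
Nonlinear moduli of semiconvexity are inherited from the reward. Let $\beta,\sigma$ and $\rho>0$ be constant, and let $g$ be bounded and $\Lambda\eta$-semiconvex on $\R^n$. For each stopping time $\tau$ of $W$, the function $x\mapsto\E[e^{-\rho\tau}g(x+\beta\tau+\sigma W_\tau)]$ is $\Lambda\eta$-semiconvex. So is their supremum $V$.
\end{remark}

\subsection{Impulse control}
Suppose that the controller collects a running reward $g$ and may shift the state by any $\xi\in\R^n$ at the cost $c_0|\xi|+c_1$, where $c_0,c_1>0$. The value function $V$ is associated with
\[
\min\{-\mathcal Lv-g,\ v-\mathcal Mv\}=0,\qquad\mathcal Mv(x)\coloneqq\sup_{\xi\in\R^n}\{v(x+\xi)-c_0|\xi|-c_1\}.
\]
Here we use that $V\ge\mathcal MV$ and that $V$ is a supersolution of \eqref{eq:HJB} with operator $\mathcal Lv+g$.

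\begin{proposition}
Let $\mathcal K\subset\R^n$ be compact. There is $C>0$ with the following property. If $x\in\mathcal K$ and $V(x)=V(x+\xi)-c_0|\xi|-c_1$, then $\xi\ne0$ and
\[
\Big|V(x+\sigma(x)\zeta)-V(x)-c_0\Big\langle\frac\xi{|\xi|},\sigma(x)\zeta\Big\rangle\Big|\le C|\zeta|^{1+\gamma}\qquad\text{for }|\zeta|\le1/C.
\]
\end{proposition}

\begin{proof}
Since $c_1>0$, we have $\xi\ne0$. The function $y\mapsto V(x+\xi)-c_0|x+\xi-y|-c_1$ is smooth near $x$, and it touches $V$ from below at $x$ because $V\ge\mathcal MV$. Hence $c_0\xi/|\xi|\in D^-V(x)$, and $D^\sigma V(x)=c_0\sigma^*(x)\xi/|\xi|$ by Theorem \ref{thm:main}(i). Corollary \ref{cor:holder} gives the estimate.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALL} \textsc{Alvarez, O., Lasry, J.-M., Lions, P.-L.} (1997). Convex viscosity solutions and state constraints. \emph{J. Math. Pures Appl.} 76, 265--288.

\bibitem{Bhatia} \textsc{Bhatia, R.} (1997). \emph{Matrix Analysis}. Springer.

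\bibitem{BFM} \textsc{Braga, J.E.M., Figalli, A., Moreira, D.} (2019). Optimal regularity for the convex envelope and semiconvex functions related to supersolutions of fully nonlinear elliptic equations. \emph{Comm. Math. Phys.} 367, 1--32.

\bibitem{BM} \textsc{Braga, J.E.M., Moreira, D.} (2018). Inhomogeneous Hopf--Oleinik lemma and regularity of semiconvex supersolutions via new barriers for the Pucci extremal operators. \emph{Adv. Math.} 334, 184--242.

\bibitem{CC} \textsc{Caffarelli, L.A., Cabr\'e, X.} (1995). \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society.

\bibitem{CS} \textsc{Cannarsa, P., Sinestrari, C.} (2004). \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser.

\bibitem{CQ} \textsc{Chen, X., Qian, S.} (2026). Regularity of concave singular control value functions. arXiv:2609.23028.

\bibitem{CIL} \textsc{Crandall, M.G., Ishii, H., Lions, P.-L.} (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27, 1--67.

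\bibitem{dFFS} \textsc{de Feo, F., Federico, S., \'Swi\c{e}ch, A.} (2023). Optimal control of stochastic delay differential equations and applications to path-dependent financial and economic models. arXiv:2302.08809.

\bibitem{FFR} \textsc{Federico, S., Ferrari, G., Rosestolato, M.} (2025). Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control. arXiv:2501.15285.

\bibitem{Imbert} \textsc{Imbert, C.} (2006). Convexity of solutions and $C^{1,1}$ estimates for fully nonlinear elliptic equations. \emph{J. Math. Pures Appl.} 85, 791--807.

\bibitem{John} \textsc{John, F.} (1948). Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, Interscience, 187--204.

\bibitem{Krylov} \textsc{Krylov, N.V.} (1980). \emph{Controlled Diffusion Processes}. Springer.

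\bibitem{Lions} \textsc{Lions, P.-L.} (1983). Optimal control of diffusion processes and Hamilton--Jacobi--Bellman equations, III: Regularity of the optimal cost function. In \emph{Nonlinear Partial Differential Equations and their Applications, Coll\`ege de France Seminar}, Vol.~V, Pitman.

\bibitem{MP} \textsc{Manselli, P., Pucci, C.} (1991). Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata} 38, 211--227.

\bibitem{Minty} \textsc{Minty, G.J.} (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 341--346.

\bibitem{Moreau} \textsc{Moreau, J.-J.} (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93, 273--299.

\bibitem{Rock} \textsc{Rockafellar, R.T.} (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem{RS} \textsc{Rosestolato, M., \'Swi\c{e}ch, A.} (2017). Partial regularity of viscosity solutions for a class of Kolmogorov equations arising from mathematical finance. \emph{J. Differential Equations} 262, 1897--1930.

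\end{thebibliography}

\end{document}
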